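# Correlations between reciprocal synapses of equal variance slow down linear random networks up to a sharp limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations between the two synapses joining a pair of neurons slow down the fluctuations of a random network. We determine how much slowing they can produce when the network has several cell types. We consider infinitely large linear networks driven by white noise, with independent pairs of centered Gaussian weights. The two weights of a pair have correlation $\eta$ and a common variance, which depends on the cell types. We maximize the integrated autocorrelation time at a fixed spectral gap $\delta$. For $\eta=0$ and $\eta=1$ the maximum is exactly $(2\delta-\delta^2)^{-1/2}$, and a single cell type attains it. For fixed $0<\eta<1$ and $\delta\to0$, the supremum is of order $\delta^{-1+1/(2K)}$ with $K$ cell types, and is asymptotic to $\pi^2/[4\delta\ln^2(1/\delta)]$ when their number is unrestricted. Networks that reach this last limit have an asymptotically $1/f$ power spectrum. We also find all limiting shapes of the autocorrelation on this timescale.

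## Introduction

Random recurrent networks are a standard model of cortical dynamics [1], and cortical connections are reciprocal more often than chance predicts [2]. Martí, Brunel and Ostojic [3] showed that this partial symmetry lengthens the timescale of network activity. To separate the effect from mere proximity to an instability, they held the spectral gap $\delta$ fixed. For a homogeneous linear network with reciprocal correlation $\eta<1$ and a small gap, they found the asymptotic decay rate
$$G=\frac{1-\eta}{1+\eta}\sqrt{2\delta-\delta^2}.$$
Partial symmetry thus changes the prefactor of the timescale and leaves its order at $\delta^{-1/2}$.

Cortical circuits are not homogeneous, which raises the question of whether the same correlation can do more in a structured network. Erdős, Krüger and Renfrew [4] proved that the critical relaxation exponent is the same for every fixed primitive profile of variances, with constants that depend on the profile. Zenari *et al.* [5] found that partial symmetry makes hubs slow. Here we solve the corresponding extremal problem for linear networks whose reciprocal weights have equal variance. Cell types cannot increase the correlation time when the connectivity is fully asymmetric or fully symmetric. For every intermediate $\eta$, each additional cell type raises the best achievable exponent, and the ultimate limit does not depend on $\eta$, even in its leading constant.

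## I. Description of the model

The activities of $N$ neurons obey
$$\frac{dx_i}{dt}=-x_i+\sum_jJ_{ij}x_j+\xi_i(t),\tag{1}$$
where the $\xi_i$ are independent standard white noises. The neurons form $K$ populations of relative sizes $p_a>0$. The pairs $(J_{ij},J_{ji})$ are independent, centered and Gaussian. For distinct neurons $i$ and $j$ in populations $a$ and $b$,
$$[J_{ij}^2]_J=\frac{v_{ab}}N,\qquad [J_{ij}J_{ji}]_J=\frac{\eta v_{ab}}N,\qquad v_{ab}=v_{ba}\ge0,\quad 0\le\eta\le1 .$$
Diagonal entries have variance $v_{aa}/N$. We assume that each connected component of the graph $\{v_{ab}>0\}$ contains a population with $v_{aa}>0$. The linear model of [3] is the case $K=1$, $v_{11}=g^2$.

Vectors indexed by populations are multiplied, divided and compared entrywise, and also act as diagonal operators. We write $\langle f\rangle=\sum_ap_af_a$ and $\langle f,f'\rangle=\langle ff'\rangle$, with the associated norm. The operator $(Sf)_a=\sum_bv_{ab}p_bf_b$ is self-adjoint.

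We always take $N\to\infty$ first. The responses of the populations then solve
$$zR(z)=1+\eta R(z)\,\bigl(SR(z)\bigr),\qquad R_a(z)=\int\frac{\mu_a(d\ell)}{z-\ell}.\tag{2}$$
There is a unique solution of this form, and the $\mu_a$ are symmetric, compactly supported probability measures [6, Theorem 2.1]. Let $E$ be the largest point of their supports. For real $z>E$, define $A_zf=R(z)\,S(R(z)f)$. The spectral edge and the gap are
$$\lambda=\inf\{z>E:\|A_z\|<1\},\qquad\delta=1-\lambda,\tag{3}$$
and we assume $0<\delta<1$. Since $R$ decreases, $\|A_z\|<1$ for all $z>\lambda$. For one population, $\lambda=g(1+\eta)$ as in [3]. In general, $\lambda$ is the right edge of the self-consistent pseudospectrum of [4] when $\eta<1$, and of the limiting spectrum when $\eta=1$.

The population-averaged power spectrum and stationary autocorrelation are
$$P(\omega)=\bigl\langle1,\bigl(|R(1+i\omega)|^{-2}-S\bigr)^{-1}1\bigr\rangle,\qquad C(t)=\frac1\pi\int_0^\infty P(\omega)\cos\omega t\,d\omega.\tag{4}$$
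Appendix A states the published theorems that give these limits. We measure slowness by the correlation time
$$\tau=\int_0^\infty\frac{C(t)}{C(0)}\,dt=\frac{P(0)}{2C(0)},$$
as in [7]. Unlike the asymptotic decay time $1/G$, it weights each slow component by the variance that the component carries.

## II. Slowest timescales of the network

Let $\mathcal T_K(\eta,\delta)$ be the supremum of $\tau$ over the networks of Sec. I with correlation $\eta$, gap $\delta$ and at most $K$ populations. Let $\mathcal T=\sup_K\mathcal T_K$, and set
$$L=\ln(1/\delta),\qquad T=\frac{\pi^2}{4\delta L^2}.$$

**Result 1.** *For every $0<\delta<1$,*
$$\mathcal T(0,\delta)=\mathcal T(1,\delta)=(2\delta-\delta^2)^{-1/2},$$
*and the homogeneous network attains both suprema.*

**Result 2.** *Fix $0<\eta<1$ and $K\ge1$. As $\delta\to0$,*
$$\mathcal T_K(\eta,\delta)\asymp\delta^{-1+1/(2K)},$$
*with constants that depend only on $\eta$ and $K$.*

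The exponent $1/2$ of [3] is therefore the first term of the sequence $1/2,\,3/4,\,5/6,\dots$

**Result 3.** *Fix $0<\eta<1$. As $\delta\to0$, $\mathcal T(\eta,\delta)=(1+o(1))\,T$. Every sequence of networks with $\delta\to0$ and $\tau/T\to1$ satisfies*
$$\int_0^\infty\left|\frac{P(\omega)}{\pi C(0)}-\frac{\mathbf 1_{[\delta,1]}(\omega)}{L\,\omega}\right|d\omega\longrightarrow0.\tag{5}$$

**Result 4.** *Fix $0<\eta<1$. The pointwise limits of $C(tT)/C(0)$ on $t>0$, along sequences of networks with $\delta\to0$, are exactly the functions*
$$\Phi(t)=\int e^{-t/y}\,\theta(dy),\qquad\int(1+y)\,\theta(dy)\le1,\tag{6}$$
*where $\theta$ is a nonnegative measure on $(0,\infty)$. The supremum of the lag at which $C$ falls to half its maximum is $(c_*+o(1))T$, where $c_*=\max_{y>0}y\ln\frac2{1+y}\approx0.145$.*

Equation (6) expresses a trade-off. A component with time constant $yT$ can carry a fraction $1/(1+y)$ of the variance, and no more.

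Section III proves the upper bounds in Results 3 and 4, and Sec. IV constructs the networks that attain the bounds. Result 1 is proved in Appendix C, and the upper bound in Result 2 in Appendix D.

## III. Dynamics at a fixed spectral gap

### A. Structure of the autocorrelation function

Although the connectivity is in general non-normal, the autocorrelation is a positive mixture of exponentials. Appendix B shows that there is a probability measure $\nu$ on $[\delta,\infty)$ such that
$$P(\omega)=\int\frac{\nu(d\gamma)}{\gamma^2+\omega^2},\qquad C(t)=\int\frac{e^{-\gamma|t|}}{2\gamma}\,\nu(d\gamma),\qquad C(0)\ge\frac12.\tag{7}$$
In particular, $P$ decreases on $\omega>0$ and $P(\omega)\le\omega^{-2}$.

Set $r=R(1)$, $A=A_1$ and $q(s)=1-R(1+s)/r$. Equation (2) becomes
$$r=1+\eta A1,\qquad q=\frac Z{1+Z},\qquad Z=rs+\eta Aq.\tag{8}$$
The first identity gives $\|r\|\le2$.

For population $a$, draw $\ell$ from the probability measure $\mu_a(d\ell)/[r_a(1-\ell)]$ and set $\sigma=1/(1-\ell)$. Then $0<\sigma\le1/(1-E)\le1/\delta$, and
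$$q_a(s)=\mathbb E\frac{s\sigma}{1+s\sigma},\qquad u_a:=\mathbb E\sigma,\qquad u=(1-\eta A)^{-1}r.\tag{9}$$
The last identity is the derivative of (8) at $s=0$.

Let $D=1-|1-q|^2$ be the attenuation of the response. For $\operatorname{Re}s\ge0$, Eq. (9) shows that $\operatorname{Im}q$ has the sign of $\operatorname{Im}s$, and that
$$\operatorname{Re}q\ge0,\qquad|q|\le\min(1,u|s|),\qquad0\le D\le2\operatorname{Re}q.\tag{10}$$
With $D$ evaluated at $s=i\omega$, the power spectrum equals
$$\Pi=\bigl\langle r,[(1-D)^{-1}-A]^{-1}r\bigr\rangle,\tag{11}$$
and the operator in brackets is positive definite.

### B. Derivation of the upper bound

Let $f\ge0$ satisfy $Af\le f$. Put $H=\langle Df^2\rangle$ and $\tilde f=(1-D)f$. Because $A$ has nonnegative entries,
$$\begin{aligned}\langle\tilde f,[(1-D)^{-1}-A]\tilde f\rangle&=\langle f,(1-A)f\rangle-H+2\langle Df,Af\rangle-\langle Df,ADf\rangle\\&\le\langle f,(1-A)f\rangle+H.\end{aligned}$$
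Also $\langle r,\tilde f\rangle\ge\langle r,f\rangle-2\sqrt H$, since $\|r\|\le2$ and $D^2\le D$. The Cauchy–Schwarz inequality for the quadratic form in (11) gives
$$\langle r,f\rangle^2\le(\sqrt\Pi+2)^2\bigl[\langle f,(1-A)f\rangle+H\bigr].\tag{12}$$

We choose $f=(1-A)^{-1}r$, so that $\langle r,f\rangle=\langle f,(1-A)f\rangle=P(0)$. With $Q=(\sqrt P+2)^2$, Eq. (12) reads
$$\frac{P(0)}{Q(\omega)}\le1+\frac{H(\omega)}{P(0)}.\tag{13}$$

The gap limits the size of $H$. For $0<\delta'<\delta$, the operator $R(1-\delta')^{-2}-S$ is positive definite. Jensen's inequality gives
$$R(1-\delta')/r=\mathbb E(1-\delta'\sigma)^{-1}\ge(1-\delta'u)^{-1}.$$
Testing the operator on $rf$ and letting $\delta'\to\delta$, we obtain $\langle f,Af\rangle\le\langle(1-\delta u)^2f^2\rangle$, that is,
$$\delta\,\langle(2u-\delta u^2)f^2\rangle\le P(0).\tag{14}$$

Let $\sigma'$ be an independent copy of $\sigma$. Partial fractions give
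$$D_a(i\omega)=\mathbb E\left[\frac{2\sigma}{\sigma+\sigma'}\,\frac{\omega^2\sigma^2}{1+\omega^2\sigma^2}\right].$$
Since $\sigma+\sigma'\le2/\delta$,
$$\int_0^\infty D_a(i\omega)\frac{d\omega}{\omega^2}=\frac\pi2\,\mathbb E\left[\sigma+\sigma'-\frac{2\sigma\sigma'}{\sigma+\sigma'}\right]\le\frac\pi2(2u_a-\delta u_a^2).\tag{15}$$
Combining (13)–(15) yields a sum rule, valid for every network and every $\omega_0>0$:
$$\int_{\omega_0}^\infty\frac{P(0)}{Q(\omega)}\frac{d\omega}{\omega^2}\le\frac\pi{2\delta}+\frac1{\omega_0}.\tag{16}$$
A tall peak at zero frequency thus requires substantial power at higher frequencies.

Let $V\le1$ be the fraction of $\int_0^\infty P=\pi C(0)$ that lies in a band $[\omega_0,\omega_1]$. By Minkowski's inequality and $\pi C(0)\ge1$,
$$\int_{\omega_0}^{\omega_1}Q\le\pi C(0)\bigl(\sqrt V+2\sqrt{\omega_1}\bigr)^2.\tag{17}$$
By Cauchy–Schwarz, $\ln^2(\omega_1/\omega_0)\le\int Q\cdot\int(\omega^2Q)^{-1}$, both integrals being over the band. Therefore
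$$\tau\le\frac\pi2\left(\frac\pi{2\delta}+\frac1{\omega_0}\right)\frac{(\sqrt V+2\sqrt{\omega_1})^2}{\ln^2(\omega_1/\omega_0)}.$$
From now on we take $\omega_0=\delta L^3$ and $\omega_1=L^{-2}$. Then
$$\tau/T\le V+O(\ln L/L),\tag{18}$$
uniformly over all networks and all $\eta\in[0,1]$. This is the upper bound in Result 3.

### C. Spectrum of the slowest networks

Suppose that $\tau/T\to1$. Put $F=L\omega Q/[\pi C(0)]$, and let a bar denote integration against $d\omega/(L\omega)$ over $[\omega_0,\omega_1]$, so that $\overline1\to1$. Equations (17) and (16) give
$$\overline F\le1+o(1),\qquad\overline{1/F}\le(1+o(1))\,T/\tau.$$
Hence $\overline{(F-1)^2/F}\to0$, and Cauchy–Schwarz gives $\overline{|F-1|}\to0$.

By (17), replacing $Q$ with $P$ changes this integral by $O(\sqrt{\omega_1})$. The integral in (5) restricted to $[\omega_0,\omega_1]$ therefore tends to zero. Both functions in (5) are probability densities, and the second has mass $1-o(1)$ in that band. This proves (5).

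### D. Behavior at long time lags

By (7), $C(tT)/C(0)=\int e^{-t/y}\rho_\delta(dy)$ for a probability measure $\rho_\delta$ with mean $\tau/T\le1+o(1)$. Every sequence of networks thus has a subsequence along which $\rho_\delta$ converges weakly to a probability measure $\rho$ on $[0,\infty)$.

A component with time constant $yT$ has a fraction $\frac2\pi\arctan\frac1{\omega_0Ty}$ of its variance above $\omega_0$. Since $\omega_0T\to\infty$, it follows that $\limsup V\le\rho(\{0\})$. Equation (18) gives
$$\int y\,\rho(dy)\le\liminf\tau/T\le\rho(\{0\}).$$
The restriction $\theta$ of $\rho$ to $(0,\infty)$ therefore satisfies (6), and $C(tT)/C(0)\to\Phi(t)$ for $t>0$.

Finally, $\Phi(t)\le\max_ye^{-t/y}/(1+y)$, and this maximum is below $1/2$ when $t>c_*$. This proves the upper bound on the half-maximum lag.

## IV. Effect of hubs

In this section $0<\eta<1$ is fixed and $\delta\to0$.

### A. Networks with a prescribed gap

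It is easier to choose $A$ than $S$. Take population sizes $p$ and a self-adjoint operator $(Af)_a=\sum_bA_{ab}f_b$ with nonnegative entries. Suppose that it has a positive eigenvector $f=Af$, normalized by $\|f\|=1$. Then $\|A\|=1$. Define
$$r=1+\eta A1,\qquad S^0=r^{-1}Ar^{-1},\qquad S=(1-\delta)^2S^0.\tag{19}$$
Let $R^0$ and $E^0$ be the response and the support edge for $S^0$.

We use a comparison principle: if $z>0$ and a positive vector $\bar R$ satisfy
$$z\bar R\ge1+\eta\bar R\,(S^0\bar R),\tag{20}$$
then $E^0\le z$ and $R^0(z+)\le\bar R$. To see this, iterate (2) starting from zero. The iterates are polynomials in $1/z$ whose nonnegative coefficients increase to those of the moment series of $R^0$. By (20), all iterates are bounded by $\bar R$.

At $z=1$, the vector $r$ satisfies (20) with equality. Hence $w=1-R^0(1+)/r$ obeys $0\le w\le w/(1-w)=\eta Aw$, which forces $w=0$. The edge (3) of $S^0$ is therefore $1$, and the network $S$ has gap exactly $\delta$.

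Since $E^0<1$ (Appendix A), Eqs. (8)–(10) and (12) hold for $q(s)=1-R^0(1+s)/r$. By scaling,
$$P(\omega)=(1-\delta)^{-2}\,\Pi\quad\text{evaluated at}\quad s=\frac{\delta+i\omega}{1-\delta}.$$

Write $H=\langle Df^2\rangle$ and $M=\langle r,f\rangle$. If the second eigenvalue of $A$ is at most $\beta\in[0,1)$, then
$$\frac{(M-2\sqrt H)_+^2}{H}\le\Pi\le\frac1{1-\beta}\left(4+\frac{M^2}H\right).$$
The lower bound is (12). The upper bound follows from the Sherman–Morrison formula and the operator inequality
$$(1-D)^{-1}-A\succeq(1-\beta)\bigl[(1-D)^{-1}-f\langle f,\cdot\rangle\bigr].$$

Both constructions below have a core population, labeled $0$, with $p_0\to1$ and $r_0\to1+\eta$. In both, $A$ differs from the projection on the core by $o(1)$ in norm. This can be read from its entries $\sqrt{A_{ab}A_{ba}}$ in an orthonormal basis. We can then take $\beta\to0$, and we have $p_0f_0^2\to1$ and $M\to1+\eta$. Consequently
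$$P\lesssim\frac1H\ \text{ at all frequencies},\qquad P=(1+o(1))\frac{(1+\eta)^2}H\ \text{ wherever }H=o(1).\tag{21}$$

### B. Networks with $K$ populations

Let $\epsilon_j=\delta^{j/K}$ for $0\le j\le K$. Attach hub populations $j=1,\dots,K-1$ to the core by setting
$$p_j=\epsilon_j^3p_0,\qquad A_{j0}=\epsilon_j^{-1},\qquad A_{0j}=\epsilon_j^2,\qquad A_{00}=1-\sum_{j=1}^{K-1}\epsilon_j,$$
with all other entries zero. The eigenvector is $f_j=f_0/\epsilon_j$, so $H\asymp\sum_{j=0}^{K-1}\epsilon_jD_j$.

For small $\delta$, the vector with $U_0=3/(1-\eta)$ and $U_j=(U_0+2)/\epsilon_j$ satisfies $r+\eta AU\le U$. Hence $u\le U$. By (10), $H(0)\lesssim\delta$, and (21) gives $P(0)\gtrsim1/\delta$.

For $\omega\ge0$, the real and imaginary parts of $q$ are nonnegative, so $|1+Z|\ge|1+rs|$. Since $D=1-|1+Z|^{-2}$ and $r_j\ge\eta/\epsilon_j$,
$$H(\omega)\gtrsim\delta+\sum_{j=0}^{K-1}\min(\epsilon_j,\omega^2/\epsilon_j).$$
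Thus $H\gtrsim\epsilon_{j+1}+\omega^2/\epsilon_j$ on $[\epsilon_{j+1},\epsilon_j]$, where the last interval may be extended down to zero. Each interval contributes $O(\sqrt{\epsilon_j/\epsilon_{j+1}})=O(\delta^{-1/(2K)})$ to $\int P$, and frequencies above $1$ contribute at most $1$. It follows that $\tau\gtrsim\delta^{-1+1/(2K)}$, the lower bound in Result 2.

For example, at $\eta=1/2$ the exponent $3/4$ is obtained with a fraction of about $\delta^{3/2}$ of hubs, whose connections to the core have a variance tuned near three times that within the core.

### C. Networks that reach the limit

Inequality (15) is nearly an equality when a population's response is fast apart from a small, very slow component. We obtain such responses by placing a relay population between the core and each hub population. The hubs are slowed by a separate pool of neurons.

Fix $y>0$ and put $\alpha=4/(\pi^2y)$ and $\kappa=\ln L$. In this construction, let
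$$h_j=\kappa^{-2}e^{-j/(7\kappa)},\qquad\epsilon_j=\frac{h_j^7}{2\eta},$$
and let $m$ be the first index with $\epsilon_m\le\alpha^2\delta L^3$. Note that $\sum_jh_j\to0$.

For each $j=0,\dots,m-1$, attach to the core a branch consisting of a relay ($1$), a hub ($2$) and a pool ($3$). Dropping the branch index, their sizes and couplings are
$$\begin{gathered}p_1=p_2=h^{16}p_0,\qquad p_3=hp_0,\\A_{01}=h^{11},\quad A_{10}=h^{-5},\quad A_{12}=A_{21}=h,\quad A_{23}=h^{-7},\quad A_{32}=h^8.\end{gathered}\tag{22}$$
These satisfy $p_aA_{ab}=p_bA_{ba}$. The only other nonzero entry is $A_{00}$, chosen so that the top eigenvalue is $1$.

We relegate the evaluation of this network to Appendix E. The outcome is
$$\frac\tau T\to\frac y{1+y},\qquad\frac{C(tT)}{C(0)}\to\frac{e^{-t/y}}{1+y}\quad(t>0).\tag{23}$$
Since $y$ is arbitrary, this completes Result 3. Optimizing over $y$ gives the lower bound on the half-maximum lag.

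A disjoint union of networks with gap $\delta$ also has gap $\delta$. By choosing the sizes of the parts, we can make its normalized autocorrelation any convex combination of theirs. Every function (6) is a pointwise limit of finite convex combinations of the functions in (23), with any unused weight sent to $y\to0$. All these functions are monotone and $\Phi$ is continuous, so a diagonal argument over rational $t$ completes Result 4.

## V. Discussion

We have found how far the slowing described in [3] can be taken by dividing a linear network into cell types. For every fixed $0<\eta<1$, the order $\delta^{-1/2}$ can be improved to $1/[\delta\ln^2(1/\delta)]$ and no further. Measured by $\tau$, suitably structured partially symmetric networks are much slower near instability than every fully symmetric or fully asymmetric network in the same class with the same gap.

The choice of measure matters for this comparison. For the linear network, Ref. [3] uses $1/G$ and $\hat\tau=\int_0^\infty tC\,/\int_0^\infty C$, and finds $1/G=1/\delta$ at $\eta=1$. That slow tail carries little variance. Equation (7) implies $\tau\le\hat\tau\le1/G\le1/\delta$. For fixed $0<\eta<1$, the suprema of both other measures therefore lie between $(1-o(1))T$ and $1/\delta$.

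The closest mathematical work is [4], from which we take the large-$N$ formula. Its estimates concern a fixed profile, whereas the optimal profiles here depend on the gap. Bravi, Sollich and Opper [8] derived the homogeneous power spectrum, and Kuczala and Sharpee [9] studied eigenvalue spectra with correlated blocks. The operator $A_z$ and the bound $\|r\|\le2$ come from the theory of the quadratic vector equation [6].

The mechanism behind our constructions, a self-coupling of hubs induced by reciprocity, was identified by Zenari *et al.* [5] using dynamical mean-field theory. Their stability criterion is the rank-one case of (3). Building a $1/f$ spectrum from a broad range of relaxation times is also an old idea [10]. Here that spectrum is forced by optimality. To our knowledge, the sum rule (16) and Results 1–4 are new.

The assumptions on the weights are substantive. Chen and Bialek [7] obtain correlation times of the order of the inverse gap in symmetric ensembles with global constraints, whose entries are dependent. Unequal reciprocal variances allow feedforward amplification [11]. Already at $\eta=0$, a chain of $K$ identical populations with strong one-way projections makes (4) nearly proportional to $(\omega^2+2\delta-\delta^2)^{-K}$, so that $\tau$ is unbounded in $K$ at a fixed gap.

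The networks (22) establish the sharp constant and are not meant as cortical models. They contain very small populations, and our error estimates for them vanish extremely slowly. We have not treated finite networks, negative correlations or the chaotic regime.

## Appendix A: The large-$N$ limit

For $\eta<1$, each connected component satisfies the moment, primitivity and piecewise regularity assumptions of [4]. Their Proposition 2.3 defines the maximal domain $\mathcal E$ around infinity on which $R$ is analytic and the spectral radius of $|R|^2S$ is below $1$. We use two of their results.

* **Lemma 4.8.** With probability tending to one, the eigenvalues of $J$ lie in any fixed neighborhood of $\mathbb C\setminus\mathcal E$.
* **Theorem 2.7, applied to resolvents.** Let $z$ lie outside a fixed contour in $\mathcal E$ that surrounds $\mathbb C\setminus\mathcal E$. Then $N^{-1}\operatorname{Tr}[(z-J)^{-1}(\bar z-J^{\mathsf T})^{-1}]$ differs from $\langle1,(|R(z)|^{-2}-S)^{-1}1\rangle$ by $o(1)$, except with probability smaller than any power of $1/N$. The estimate is uniform at a positive distance from the contour.

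Diagonal entries and the rounding of population sizes perturb the coefficients only by $O(1/N)$.

Since $|R(z)|\le R(\operatorname{Re}z)$, the half-plane $\operatorname{Re}z>\lambda$ lies in $\mathcal E$. Moreover, $\lambda>E$. This is immediate for $\eta=0$. For $0<\eta<1$, equality would give $\|R(E+)\|\le2/E$ and $\|\eta A_{E+}\|<1$. The implicit function theorem would then continue $R$ as a real analytic function through $E$, which is impossible. Hence $\|A_\lambda\|=1$, and $\lambda$ is the right edge of $\mathbb C\setminus\mathcal E$.

For $\eta=1$, the eigenvalue distribution converges to $\langle\mu\rangle$, and asymptotically no eigenvalues lie outside any fixed neighborhood of its support [12]. Here $\lambda=E$, because for $z>E$ the positive vector $-R'/R$ satisfies $(1-A_z)(-R'/R)=R>0$. The imaginary part of (2) shows that (4) equals $-\operatorname{Im}\langle R(1+i\omega)\rangle/\omega$, which is the limiting power spectrum.

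The finite-$N$ spectra converge locally uniformly in probability. For $\eta<1$, this follows from a union bound on a grid of spacing $N^{-2}$ and the resolvent identity. They are bounded by $4/\omega^2$ for $|\omega|\ge2\|J\|+2$, and $\|J\|$ is bounded with probability tending to one. The finite-$N$ autocorrelations and correlation times therefore converge in probability to $C$ and $\tau$.

## Appendix B: Autocorrelation as a mixture of exponentials

For $z>E$, partial fractions give
$$|R_a(z+i\omega)|^2=\iint\frac{2(z-\ell)}{2z-\ell-\ell'}\,\frac{\mu_a(d\ell)\mu_a(d\ell')}{(z-\ell)^2+\omega^2}.\tag{B1}$$
At $z=1$, write this as $k_a(\omega^2)$. The function $k_a(\zeta)$ is analytic off $(-\infty,-\delta^2]$ and has negative imaginary part in the upper half-plane. As $S$ is self-adjoint, $k^{-1}-S$ has positive definite imaginary part there.

For real $\zeta>-\delta^2$, the operator $k^{-1}-S$ is positive definite. Indeed, $k\le R(1)^2$ when $\zeta\ge0$, while for $0<\gamma<\delta$,
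$$k(-\gamma^2)=R(1-\gamma)R(1+\gamma)\le R(1-\gamma)^2.$$

Thus $\langle1,(k^{-1}-S)^{-1}1\rangle$ is analytic off $(-\infty,-\delta^2]$, is positive on the rest of the real axis, and maps the upper half-plane into the lower one. It is asymptotic to $1/\zeta$ at infinity. The standard characterization of Stieltjes functions [13, Chap. 7] represents such a function as $\int\nu(d\gamma)/(\zeta+\gamma^2)$, with $\nu$ a probability measure on $[\delta,\infty)$.

Finally, the Neumann series of (4) gives $P\ge\langle|R|^2\rangle$. Integrating (B1) and applying Jensen's inequality to the centered measures $\mu_a$,
$$C(0)\ge\sum_ap_a\iint\frac{\mu_a(d\ell)\mu_a(d\ell')}{2-\ell-\ell'}\ge\frac12.$$

## Appendix C: Fully asymmetric and fully symmetric networks

For $\eta=0$, we have $R=1/z$ and $\lambda^2=\|S\|$. By the spectral theorem for $S$, all rates in (7) are at least $\sqrt{1-\lambda^2}$. Hence $\tau\le(2\delta-\delta^2)^{-1/2}$, with equality for one population.

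For $\eta=1$ and $z>\lambda$, put $\chi=\langle R(z)\rangle$ and $\tau(z)=-\chi'/\chi$. Appendix A gives $P(0)=-\chi'(1)$ and $2C(0)=\chi(1)$, so the correlation time is $\tau(1)$.

Let $\Lambda=(1+A_z)(1-A_z)^{-1}$. Differentiating $1/R=z-SR$ once, and using $zR=(1+A_z)1$, gives
$$U:=-zR'/R=\Lambda1>0.$$
Differentiating again gives $(R^{-2}-S)R''=2R'^2/R^3$. Pairing this with $-R'=(R^{-2}-S)^{-1}1$ yields $z^3\chi''=2\langle U^3\rangle$.

The formula $\mathbb E\phi(\Lambda)=\langle1,(1+A_z)\phi(\Lambda)1\rangle/(z\chi)$ defines a probability measure on the spectrum of $\Lambda$, with mean $z\tau$. Since $2\Lambda=(1+A_z)(1+\Lambda)$,
$$\langle U\rangle=\frac{z\chi}2(1+z\tau),\qquad\langle U^2\rangle=\frac{z\chi}2\,\mathbb E[\Lambda+\Lambda^2]\ge z\tau\langle U\rangle.$$
By Cauchy–Schwarz, $\langle U^3\rangle\ge\langle U^2\rangle^2/\langle U\rangle\ge z^2\tau^2\langle U\rangle$. Thus $\chi''/\chi\ge\tau^2(1+z\tau)$, and
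$$\tau'=\tau^2-\chi''/\chi\le-z\tau^3.$$
Equivalently, $(\tau^{-2})'\ge2z$. Integration from $\lambda$ to $1$ gives $\tau(1)^{-2}\ge1-\lambda^2$. For one population, $\chi=2(z-\sqrt{z^2-\lambda^2})/\lambda^2$ and equality holds. This proves Result 1.

## Appendix D: Upper bound for $K$ populations

We use the notation of Sec. III, with $f=(1-A)^{-1}r$. Implied constants depend only on $K$ and $\eta$.

**Choice of a band.** Let $s_*=(1-\eta)/4$ and assume $\delta<s_*$. Each $q_a(s)$ is strictly increasing for $s>0$. Since $\|u\|\le2/(1-\eta)$, at least one population has $q_a<1/2$ on $(0,s_*)$. There are thus at most $K-1$ points of $(\delta,s_*)$ where some $q_a$ equals $1/2$. Choose a subinterval $(\omega_-,\omega_+)$ free of these points, with
$$\omega_+/\omega_-\ge(s_*/\delta)^{1/K}.$$
Each population is either *slow*, with $q_a(\omega_-)\ge1/2$, or *fast*, with $q_a(\omega_+)\le1/2$. We show that all of them satisfy
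$$\operatorname{Re}q(i\omega_*)\lesssim\omega_-u,\qquad\omega_*=\sqrt{\omega_-\omega_+}.\tag{D1}$$
For slow populations this follows from (10), which gives $|q_a|\le1\le2\omega_-u_a$.

**Fast populations.** In this step, vectors are restricted to the fast populations. Let $B$ be the corresponding block of $\eta A$, let $\Gamma=(1-B)^{-1}$, and let $b=\eta A\mathbf 1_{\rm slow}$. By (9),
$$u=\Gamma\bigl(r+\eta A(u\mathbf 1_{\rm slow})\bigr).$$
Hence $X=\Gamma r\le u$ and $Y=\Gamma b\le2\omega_-u$.

The eigenvalues of $B$ lie in $[-\eta,\eta]$. Newton interpolation of $(1-x)^{-2}$ at these eigenvalues expresses $\Gamma^2$ as a polynomial in $B$ of degree less than $K$, with bounded coefficients. All powers of $B$ have nonnegative entries, so entrywise
$$\Gamma\le\Gamma^2\lesssim\sum_{n<K}B^n\lesssim(1-B/2)^{-1}\le\Gamma.\tag{D2}$$
In particular, $\Gamma u\lesssim u$.

At $s=\omega_+$, Eq. (8) gives $\frac12\ge q\ge\frac12(r\omega_++Bq)$. With (D2), this implies $X\lesssim1/\omega_+$.

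At $s=i\omega_*$, we have $|q|\le|Z|\le r\omega_*+b+B|q|$, so $|q|\le\omega_*X+Y$. As $|q|\le1$,
$$|q|^2\le2\omega_*^2X^2+2Y\lesssim\omega_-u.$$
Furthermore,
$$\operatorname{Re}q=\frac{\operatorname{Re}Z+|Z|^2}{|1+Z|^2}\le\operatorname{Re}Z+|q|^2\le b+B\operatorname{Re}q+|q|^2.$$
Therefore $\operatorname{Re}q\le Y+\Gamma|q|^2\lesssim\omega_-u$, which proves (D1).

**Conclusion.** Since $\delta u\le1$, Eq. (14) gives $\langle uf^2\rangle\le P(0)/\delta$. Equations (10), (13) and (D1) then give
$$P(0)/Q(\omega_*)\lesssim1+\omega_-/\delta\lesssim\omega_-/\delta.$$
Because $P$ decreases and $C(0)\ge1/2$, we also have $\omega_*Q(\omega_*)\le2\omega_*P(\omega_*)+8\omega_*\lesssim C(0)$. Hence
$$\tau\lesssim\frac{\omega_-}{\delta\,\omega_*}\lesssim\delta^{-1+1/(2K)}.$$

## Appendix E: Evaluation of the branched network

Implied constants depend only on $\eta$ and $y$. Throughout, $s=(\delta+i\omega)/(1-\delta)$.

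**Eigenvector.** On each branch, the equation $Af=f$ gives
$$f_1=\frac{1-h}{1-h-h^2}\,h^{-5}f_0,\qquad f_2=\frac{h}{1-h}f_1,\qquad f_3=h^8f_2.$$
It also holds on the core if $A_{00}=1-\sum h^{11}f_1/f_0$, where the sum is over branches and tends to zero. Relative to $p_0f_0^2$, the weights $p_af_a^2$ of the relay, hub and pool are
$$h^6(1+O(h^2)),\qquad O(h^8),\qquad O(h^9).\tag{E1}$$
The three couplings of a branch are $h^3$, $h$ and $h^{1/2}$ in an orthonormal basis. The hypotheses leading to (21) therefore hold.

**Bounds on the time constants.** Let
$$(U_0,U_1,U_2,U_3)=\left(\frac3{1-\eta},\ 5h^{-6},\ 4h^{-7},\ 2\right).$$
Up to $o(1)$, the corresponding entries of $(r+\eta AU)/U$ are at most $(2+\eta)/3$, $4/5$, $3/4$ and $1/2$. Thus $r+\eta AU\le U/(1+c_0)$ for a constant $c_0>0$. In particular, $u\le U$ and $|q|\le U|s|$.

Set $\gamma_0=c_0/\max U\gtrsim\epsilon_m$. For $\bar R=r(1+\gamma_0U)$ and $z=1-\gamma_0$, condition (20) is equivalent to $r+\eta AU\le U/(1+\gamma_0U)$, which holds. Hence
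$$E^0\le1-\gamma_0.\tag{E2}$$

**Response of a branch.** We solve (8) from the pool inward, using $|1+Z|\ge1$. For the pool, $Z_3=s+O(h|s|)$, and so $q_3=s+O(h|s|+|s|^2)$. For the hub,
$$Z_2=s/\epsilon+O(h^{-6}|s|+h^{-7}|s|^2).$$
Since $|1+s/\epsilon|\ge\max(1,|s|/\epsilon)$,
$$q_2-\frac s{\epsilon+s}=\frac{Z_2-s/\epsilon}{(1+Z_2)(1+s/\epsilon)}=O(h^{-6}|s|).$$
For the relay, it follows that
$$Z_1=\frac{\eta hs}{\epsilon+s}+O(h^{-5}|s|).$$

On the right half-plane, the function $1-|1+Z|^{-2}$ is Lipschitz and equals $2\operatorname{Re}Z+O(|Z|^2)$. Also, $|hs/(\epsilon+s)|^2\le h^2|s|/\epsilon=O(h^{-5}|s|)$. Therefore
$$D_1=2\eta h\operatorname{Re}\frac s{\epsilon+s}+O(h^{-5}|s|).$$

**Sum over branches.** For the core, hubs and pools we use $D\le2U|s|$. Together with (E1) and $\sum h_j\to0$, this gives
$$\frac H{p_0f_0^2}=4\eta^2\sum_{j<m}\operatorname{Re}\frac{\epsilon_js}{\epsilon_j+s}+O(|s|).$$
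The points $\ln\epsilon_j$ have spacing $1/\kappa$. The total variation of $\epsilon s/(\epsilon+s)$ in $\epsilon$ is at most $\int_0^\infty|s|^2|\epsilon+s|^{-2}d\epsilon\le\pi|s|/2$. Replacing the sum by an integral thus yields
$$\frac{H}{4\eta^2\kappa\,p_0f_0^2}=\operatorname{Re}\left[s\ln\frac{\epsilon_0+s}{\epsilon_m+s}\right]+O(|s|/\kappa).\tag{E3}$$

Put $\Omega=\kappa^{-15}$ and $\omega_2=\epsilon_m/\sqrt\kappa$. We claim that, uniformly on $[0,\Omega]$,
$$H(\omega)=(1+o(1))\,4\eta^2\kappa\,W(\omega),\qquad W(\omega)=\delta L+\omega\arctan(\omega/\epsilon_m).\tag{E4}$$
At $\omega=0$, this follows from (E3) and $\ln(\epsilon_0/\epsilon_m)\sim L$.

On $[\omega_2,\Omega]$, we have $\omega/\epsilon_0=O(1/\kappa)$. The right side of (E3) is then
$$(1+o(1))\,\omega\arctan(\omega/\epsilon_m)+O(\delta L+\omega/\kappa).$$
The first term is at least of order $\omega/\sqrt\kappa\ge\epsilon_m/\kappa\gg\delta L$, so it dominates the error.

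On $(0,\omega_2]$, we use (B1) and (E2). They show that $[H(\omega)-H(0)]/\omega^2$ is a positive mixture of functions $1/(\gamma^2+\omega^2)$ with $\gamma\gtrsim\epsilon_m$. It is therefore constant on this interval up to a factor $1+O(1/\kappa)$. By the two previous cases, its value at $\omega_2$ is $(1+o(1))\,4\eta^2\kappa/\epsilon_m$. This proves (E4).

**Frequency integrals.** Since $H=o(1)$ on $[0,\Omega]$, Eq. (21) gives, uniformly there,
$$P(\omega)=(1+o(1))\frac{(1+\eta)^2}{4\eta^2\kappa\,W(\omega)}.$$

On $[0,\omega_2]$, the function $1/W$ is asymptotic to the Lorentzian $(\delta L+\omega^2/\epsilon_m)^{-1}$. Its width is $\sqrt{\delta L\epsilon_m}\sim\alpha\delta L^2=1/(yT)$, which is much smaller than $\omega_2$. The interval $[\omega_2,\kappa\epsilon_m]$ contributes $O(\sqrt\kappa\ln\kappa)=o(L)$ to $\int1/W$, and $W\sim\pi\omega/2$ above it. Consequently
$$\int_0^{\omega_2}\frac{d\omega}W\sim\frac{\pi\alpha L}2=\frac{2L}{\pi y},\qquad\int_{\omega_2}^\Omega\frac{d\omega}W\sim\frac{2L}\pi.$$
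The remaining frequencies are negligible, because (7) gives $\int_\Omega^\infty P\le1/\Omega=o(L/\kappa)$. It follows that
$$\tau=\frac{\pi P(0)}{2\int_0^\infty P}\sim\frac{\pi/(2\delta L)}{(2L/\pi)(1+1/y)}=\frac y{1+y}\,T.$$

The Lorentzian carries a fraction $1/(1+y)+o(1)$ of the variance, and so contributes $e^{-t/y}/(1+y)+o(1)$ to $C(tT)/C(0)$. Since $P$ decreases, the rest of the spectrum satisfies
$$\left|\int_{\omega_2}^\infty P(\omega)\cos(\omega tT)\,d\omega\right|\le\frac{2P(\omega_2)}{tT}=O\!\left(\frac1{tL}\right).$$
This is negligible compared with $\int_0^\infty P\asymp L/\kappa$, and (23) follows.
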